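\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bor}{\widehat\beta^{\mathrm{or}}}

\begin{document}
\title{\bfseries Oracle Equivalence for the Lambert Penalty:\\
A Short Proof by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oracle theorem for a nonconvex criterion has to exclude distant
competitors as well as nearby ones. Y\"uzba\c{s}{\i} (2026) proved that
global minimizers of Lambert-penalized least squares coincide with the
oracle estimator throughout a band of tuning parameters. We give a short,
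self-contained proof of that theorem, including its extension to the whole
Lambert family. Multiplying the argument of the penalty by a small constant
makes the criterion strictly convex. This change never raises the criterion,
and with probability tending to one it preserves both the value and the
stationarity of the oracle estimator. Global optimality follows at once.
The proof needs no preliminary consistency result, no profiling, and no
division into cases by the size of a competing coefficient. It also applies
to SCAD and MCP and yields a finite-sample probability bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Penalties with a flat tail are designed to remove irrelevant variables while
leaving large effects unshrunk. The ideal outcome is the oracle estimator,
which is least squares on the true support. It is easy to check that this
estimator is a stationary point, because its nonzero coordinates lie in the
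flat tail and its remaining scores are small. It is harder to show that it
is the global minimizer, since correlated predictors can make the criterion
nonconvex.

Results of this kind are available for the SCAD penalty of
\citet{fanli2001} and for related concave penalties
\citep{huangxie2007,kimchoioh2008,zhangzhang2012}. \citet{yuzbasi2026}
introduced the Lambert penalty. The main statistical result of that paper,
its Theorem~3, establishes oracle equivalence simultaneously over a band of
penalty levels, for any positive definite limiting Gram matrix. Its
Supplementary Section~S2 makes the statement uniform in a shape parameter
as well. The proof first locates all global minimizers approximately and
then eliminates their inactive coordinates.

We show that the easy stationarity check is enough, provided it is made for
a different criterion. Replace each penalty term $q(\beta_j)$ in the
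criterion $Q$ by $q(\theta\beta_j)$, where $\theta\in(0,1]$ is a constant
depending only on the design, and call the result $\widetilde Q$. Rescaling
multiplies the curvature of the penalty by $\theta^2$, so $\widetilde Q$ is
strictly convex when $\theta$ is small. It does not alter the penalty at
zero or far out in the tail, and these are the places where the coordinates
of the oracle estimator $b$ lie. Once $b$ is stationary for $\widetilde Q$,
monotonicity of the penalty gives
\begin{equation}
 Q(\beta)\ \geq\ \widetilde Q(\beta)\ >\ \widetilde Q(b)\ =\ Q(b)
 \qquad\text{for every }\beta\neq b.
 \label{eq:chain}
\end{equation}

Certifying a minimum by a convex function that touches the objective from
below is an established idea \citep{blakezisserman1987,carlsson2019}. Our
contribution is to observe that rescaling supplies such a function
explicitly, and that this settles the oracle theorem.
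Section~\ref{sec:model} records the scalar facts needed, and
Section~\ref{sec:related} compares the argument with earlier ones.
Section~\ref{sec:certificate} states the conditions for
Equation~\eqref{eq:chain}, and Section~\ref{sec:oracle} states the oracle
theorem. The supplement at the end contains complete proofs, none of which
invokes a result from the cited papers.

\section{The penalty and its scalar shape}
\label{sec:model}

Fix a level $\lambda>0$ and a shape $c\geq1$, and let $W_0$ be the inverse
of $w\mapsto we^w$ on $[0,\infty)$. For $t\geq0$, the Lambert family of
\citet{yuzbasi2026} is
\begin{equation}
 p_{\lambda,c}(t)=\frac{\lambda^2}{4c^2}
 \left[e^{2w}\{c(1+2w)-2w^2\}-c\right],
 \qquad w=\min\{W_0(ct/\lambda),\,c\}.
 \label{eq:penalty}
\end{equation}
Equation~\eqref{eq:penalty} with $c=1$ is the Lambert penalty itself. When
the tuning pair is understood, we write $q(u)=p_{\lambda,c}(|u|)$ for
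$u\in\R$ and $\tau=e^c\lambda$. Given $y\in\R^n$ and $X\in\R^{n\times p}$,
the criterion to be minimized over $\R^p$ is
\begin{equation}
 Q(\beta)=L(\beta)+\sum_{j=1}^p q(\beta_j),
 \qquad L(\beta)=\frac{1}{2n}\|y-X\beta\|_2^2.
 \label{eq:criterion}
\end{equation}

\begin{proposition}[Scalar shape]
\label{prop:shape}
The function $q$ has the following properties.
\begin{enumerate}
\item[(i)] It is nondecreasing in $|u|$ and constant for $|u|\geq\tau$.
\item[(ii)] Its right and left derivatives at zero are $\lambda$ and
$-\lambda$.
\item[(iii)] The function $u\mapsto q(u)+u^2/2$ is convex.
\end{enumerate}
\end{proposition}
The proof, in Supplementary Section~\ref{sec:proof1}, consists of one
differentiation. Equation~\eqref{eq:penalty} plays no further part in the
argument.

\section{Related proofs}
\label{sec:related}

Proofs of global oracle equivalence differ mainly in how they deal with
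points far from the oracle estimator. Table~\ref{tab:proofs} lists the
closest approaches.

The first approach is localization. \citet{yuzbasi2026} obtains existence of
global minimizers from coercivity and proves that they are uniformly
consistent, which places their active coordinates in the flat tail. Those
coordinates are then profiled out through a Schur complement. The remaining
objective is treated separately for large and small inactive vectors, with a
lower bound on the penalty slope that is uniform in $c$. The analysis of
SCAD by \citet{huangxie2007} also begins with consistency of the global
minimizer. None of these steps occurs in our proof.

The second approach is direct comparison with the oracle estimator, used for
SCAD with $p\leq n$ by \citet{kimchoioh2008}. It is the shortest earlier
argument we know for an arbitrary positive definite design. We describe it
from memory, without having rechecked the original text. The smallest
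eigenvalue $\rho$ of the Gram matrix bounds $Q(\beta)-Q(b)$ below by the sum
over $j$ of
\[
 \frac{\rho}{2}(\beta_j-b_j)^2-r_j(\beta_j-b_j)+q(\beta_j)-q(b_j),
 \qquad r=-\nabla L(b).
\]
Each term is shown to be nonnegative in four cases, according to whether $j$
is active and whether $|\beta_j|$ is large. Transferring this argument to
the Lambert family would call for bounds on the height of the plateau and on
the growth near zero, uniformly in $c$. We keep its idea of working at the
oracle estimator with the smallest eigenvalue. Rescaling removes the cases
on $\beta_j$, and no numerical bound on the value of the penalty is needed.

The third approach is convexity. When the curvature of the loss dominates
the concavity of the penalty, a stationary point is globally optimal; see
\citet{fanlv2011}, Theorem~1 of \citet{yuzbasi2026}, and the
restricted-curvature version of \citet{lohwainwright2017}. That hypothesis
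is unavailable here. For $c=1$ the penalty has curvature approaching $-1/2$,
so $Q$ is already nonconvex for two standardized predictors with correlation
above $1/2$.

Convex minorants avoid that hypothesis. They appear in the graduated
nonconvexity method of \citet{blakezisserman1987}.
\citet[Theorem~5.1]{carlsson2019} replaces a penalty by its quadratic
envelope at a curvature level below that of the loss. A minimizer of the
resulting convex problem solves the original problem whenever the envelope
and the penalty agree at that point. This is the principle behind
Equation~\eqref{eq:chain}. To apply it with the envelope, one must still
find where contact occurs and which subgradients are available there. For
the rescaled penalty both can be read from Proposition~\ref{prop:shape}.
\citet{carlssonetal2020} certify global minimizers for the envelope of the
cardinality penalty by a gap condition similar to
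Equation~\eqref{eq:gap} below.

\begin{table}[!htbp]
\centering
\caption{What each route must establish once the oracle estimator and its
scores have been controlled.}
\label{tab:proofs}
\small
\begin{tabular}{p{0.31\textwidth}p{0.59\textwidth}}
\toprule
Route & Remaining work\\
\midrule
\citet{yuzbasi2026} & Existence, uniform consistency, Schur complement,
local slope bound, and two size regimes\\[3pt]
\citet{kimchoioh2008} & Coordinatewise lower bound, estimates of the
penalty, and four cases\\[3pt]
\citet{carlsson2019} & Contact points and subgradients of the quadratic
envelope\\[3pt]
Rescaling & One directional derivative of an explicit convex function\\
\bottomrule
\end{tabular}
\end{table}

We have not seen the rescaling argument elsewhere, although a step this
elementary may have appeared in another setting.

\section{A multivariate optimality certificate}
\label{sec:certificate}

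Write $G=X^\T X/n$, and let $A\succ B$ mean that $A-B$ is positive definite.
The next result is deterministic and does not require standardized columns.

\begin{theorem}[Global optimality by rescaling]
\label{thm:certificate}
Let $0<\theta\leq1$ satisfy $G\succ\theta^2I_p$. Let $b\in\R^p$ have score
vector $r=X^\T(y-Xb)/n$, and suppose that every coordinate $j$ satisfies
\begin{equation}
 \bigl(b_j=0\ \text{ and }\ |r_j|\leq\theta\lambda\bigr)
 \qquad\text{or}\qquad
 \bigl(\theta|b_j|>\tau\ \text{ and }\ r_j=0\bigr).
 \label{eq:gap}
\end{equation}
Then $b$ is the unique global minimizer of $Q$.
\end{theorem}

Equation~\eqref{eq:gap} with $\theta=1$ is the usual stationarity check for
a vector whose nonzero coordinates lie in the flat tail. The theorem says
that passing this check with a margin of a factor $\theta$ gives global
optimality. A suitable $\theta$ exists for every design of full column rank.
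The proof is in Supplementary Section~\ref{sec:proof2}.

\section{Oracle equivalence in fixed dimension}
\label{sec:oracle}

We adopt the assumptions of \citet{yuzbasi2026} without change. The data
follow $y_n=X_n\beta^0+\varepsilon_n$ with
$\varepsilon_n\sim\mathcal N(0,\sigma^2I_n)$ and $0<\sigma^2<\infty$.
Neither $p$ nor $\beta^0\in\R^p$ depends on $n$. The designs are nonrandom
and satisfy $G_n=X_n^\T X_n/n\to\Sigma\succ0$. Put
$S=\{j:\beta^0_j\neq0\}$. The oracle estimator $\bor$ vanishes outside $S$
and, if $S$ is nonempty, has
$\bor_S=(X_{n,S}^\T X_{n,S})^{-1}X_{n,S}^\T y_n$.

For a constant $C\geq1$ and nonrandom levels
$0<\underline\lambda_n\leq\overline\lambda_n$, the tuning band is
\begin{equation}
 \Theta_n=[\underline\lambda_n,\overline\lambda_n]\times[1,C],
 \qquad\text{where }\ \overline\lambda_n\to0
 \ \text{ and }\ \sqrt n\,\underline\lambda_n\to\infty.
 \label{eq:band}
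\end{equation}
We write $Q_{n,\lambda,c}$ for the criterion in
Equation~\eqref{eq:criterion} formed from $(X_n,y_n)$ and $p_{\lambda,c}$.

\begin{theorem}[Uniform oracle equivalence; Y\"uzba\c{s}{\i}, 2026]
\label{thm:oracle}
There are events $E_n$ with $\Pr(E_n)\to1$ on which $\bor$ has support
exactly $S$ and is the unique global minimizer of $Q_{n,\lambda,c}$ for
every $(\lambda,c)\in\Theta_n$.

In particular, let the estimator $\widehat\beta$ be a global minimizer at a
pair $(\widehat\lambda_n,\widehat c_n)$, possibly chosen from the data, such
that $\Pr\{(\widehat\lambda_n,\widehat c_n)\in\Theta_n\}\to1$. Then
$\widehat\beta$ has support $S$ with probability tending to one and, for
nonempty $S$,
\begin{equation}
 \sqrt n\,(\widehat\beta_S-\beta^0_S)
 \ \xrightarrow{\ d\ }\ \mathcal N\bigl(0,\sigma^2(\Sigma_{SS})^{-1}\bigr).
 \label{eq:limit}
\end{equation}
\end{theorem}

The case $C=1$ is Theorem~3 of \citet{yuzbasi2026}, and general $C$ is the
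theorem in Supplementary Section~S2 of that paper. Our proof is in
Supplementary Section~\ref{sec:proof3} below. Uniformity requires no extra
argument, because Equation~\eqref{eq:gap} only has to be checked at the
extremes of the band.

Since the events $E_n$ are explicit, their probability can also be bounded
at a given sample size. The following by-product is not used in the proof of
Theorem~\ref{thm:oracle}.

\begin{proposition}[Finite-sample form]
\label{prop:finite}
Fix $n$ in the Gaussian model above, with no limiting assumptions. Suppose
that $G_n$ has unit diagonal and that $G_n\succ\theta^2I_p$ for some
$\theta\in(0,1]$. Suppose also that
$\theta|\beta^0_j|\geq e^C\overline\lambda_n+\theta\underline\lambda_n$ for
all $j\in S$. Then, with probability at least
\begin{equation}
 1-2p\exp\left(-\frac{n\theta^2\underline\lambda_n^2}{2\sigma^2}\right),
 \label{eq:finite}
\end{equation}
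$\bor$ has support $S$ and is the unique global minimizer of
$Q_{n,\lambda,c}$ for every
$(\lambda,c)\in[\underline\lambda_n,\overline\lambda_n]\times[1,C]$.
\end{proposition}

Equation~\eqref{eq:finite} allows the dimension to grow, and the signals and
smallest eigenvalue to shrink, as long as the stated conditions hold and the
bound tends to one. The proof is in Supplementary Section~\ref{sec:proof4}.

\section{Discussion and limitations}
\label{sec:discussion}

Theorem~\ref{thm:certificate} uses only the three properties in
Proposition~\ref{prop:shape}. It does not use concavity of the penalty,
which fails for the Lambert family when $c>1$. The same properties hold for
SCAD with $a>2$ and $\tau=a\lambda$, and for MCP \citep{zhang2010} with
$\gamma\geq1$ and $\tau=\gamma\lambda$, because their slopes decrease at
rates at most $1/(a-1)$ and $1/\gamma$. The proofs therefore cover those
penalties, with $a$ or $\gamma$ in place of $e^C$.

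The method needs a design of full column rank, so it does not replace the
theory for $p>n$ in \citet{zhangzhang2012}. Like the original theorem, it
leaves open whether cross-validation selects a level inside the band. It
also allows $Q$ to have other stationary points, at which a numerical
algorithm might stop.

\section{Conclusion}
\label{sec:conclusion}

Rescaling the argument of the Lambert penalty gives a strictly convex lower
bound for the criterion. With probability tending to one, this bound is
minimized at the oracle estimator and equals the criterion there, throughout
the tuning band. Uniform oracle equivalence thus follows from a stationarity
check and the root-$n$ accuracy of least squares on the true support.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supplementary material}\end{center}

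\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:shape}}
\label{sec:proof1}
\begin{proof}
As $w$ increases from $0$ to $c$, the magnitude $t=\lambda we^w/c$ increases
from $0$ to $\tau$. Differentiating Equation~\eqref{eq:penalty} in $w$ and
dividing by $dt/dw$ gives, for $0\leq t\leq\tau$ (one-sidedly at the ends),
\[
 p'_{\lambda,c}(t)
 =\frac{\lambda^2e^{2w}(1+w)(c-w)/c^2}{\lambda e^w(1+w)/c}
 =\lambda e^w\Bigl(1-\frac wc\Bigr)=\lambda e^w-t.
\]
This slope is nonnegative, equals $\lambda$ at $t=0$, and vanishes at
$t=\tau$. For $t\geq\tau$ we have $w=c$, so the penalty is constant. This
proves (i) and (ii). The derivative of $p_{\lambda,c}(t)+t^2/2$ is
$\lambda e^w$ up to $\tau$ and $t$ afterward, so it is positive, continuous,
and increasing. Hence $q(u)+u^2/2$ is an increasing convex function of
$|u|$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:certificate}}
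\label{sec:proof2}
\begin{proof}
Define $\widetilde Q(\beta)=L(\beta)+\sum_jq(\theta\beta_j)$. Property (i)
gives $\widetilde Q\leq Q$. It also gives $\widetilde Q(b)=Q(b)$, because
each coordinate has $b_j=0$ or $|b_j|\geq\theta|b_j|>\tau$. In the
decomposition
\[
 \widetilde Q(\beta)
 =\Bigl\{L(\beta)-\frac{\theta^2}{2}\|\beta\|_2^2\Bigr\}
 +\sum_{j=1}^p\Bigl\{q(\theta\beta_j)+\frac{(\theta\beta_j)^2}{2}\Bigr\},
\]
the first term has Hessian $G-\theta^2I_p\succ0$ and the others are convex
by (iii). Thus $\widetilde Q$ is strictly convex.

We have $\nabla L(b)=-r$. When $b_j\neq0$, the score $r_j$ is zero and $q$
is constant near $\theta b_j$. By (ii), the one-sided derivative of
$\widetilde Q$ at $b$ in any direction $h$ is therefore
\[
 \sum_{j:\,b_j=0}\bigl(\theta\lambda|h_j|-r_jh_j\bigr)\ \geq\ 0.
\]
Strict convexity now gives
$Q(b+h)\geq\widetilde Q(b+h)>\widetilde Q(b)=Q(b)$ for all $h\neq0$.
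\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{sec:proof3}
\begin{proof}
Fix $\theta\in(0,1]$ with $\Sigma\succ\theta^2I_p$, and take $n$ large enough
that $G_n\succ\theta^2I_p$. Let $b=\bor$, let $r$ be its score vector, and
put $\xi=X_n^\T\varepsilon_n/n\sim\mathcal N(0,\sigma^2G_n/n)$. Then
$r=\xi-G_n(b-\beta^0)$, and the normal equations $r_S=0$ give
\begin{equation}
 b_S-\beta^0_S=(G_{n,SS})^{-1}\xi_S
 \sim\mathcal N\bigl(0,\sigma^2(G_{n,SS})^{-1}/n\bigr).
 \label{eq:ols}
\end{equation}
Hence $b-\beta^0$ and $r$ are both $O_p(n^{-1/2})$. By
Equation~\eqref{eq:band}, the event
\begin{equation}
 E_n=\bigl\{\|r\|_\infty\leq\theta\underline\lambda_n,\ \text{ and }\
 \theta|b_j|>e^C\overline\lambda_n\text{ for all }j\in S\bigr\}
 \label{eq:event}
\end{equation}
has probability tending to one. (For empty $S$, the statements indexed by
$S$ are vacuous.) On $E_n$, the support of $b$ is $S$ and
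Equation~\eqref{eq:gap} holds for every $(\lambda,c)\in\Theta_n$.
Theorem~\ref{thm:certificate} gives the first assertion. It follows that
$\Pr(\widehat\beta=b)\to1$, which gives support consistency.
Equation~\eqref{eq:limit} then follows from Equation~\eqref{eq:ols} and
$G_{n,SS}\to\Sigma_{SS}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}
\label{sec:proof4}
\begin{proof}
Keep the preceding notation. Set $Z_j=r_j$ for $j\notin S$ and
$Z_j=\theta(b_j-\beta^0_j)$ for $j\in S$. Each $Z_j$ is a centered Gaussian
variable with variance at most $\sigma^2/n$. For $j\notin S$, this holds
because $y_n-X_nb$ is an orthogonal projection of $\varepsilon_n$ and each
column of $X_n$ has squared norm $n$. For $j\in S$, it follows from
Equation~\eqref{eq:ols} and $G_{n,SS}\succ\theta^2I$. By the Gaussian tail
bound and a union bound, $\max_j|Z_j|<\theta\underline\lambda_n$ with at
least the probability in Equation~\eqref{eq:finite}. Together with $r_S=0$
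and the signal condition, this inequality implies the event in
Equation~\eqref{eq:event}, on which Theorem~\ref{thm:certificate} applies
to every tuning pair in the band.
\end{proof}

\end{document}
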